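# Minimax approach to stable least-distance targets in output-oriented DEA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closest targets in data envelopment analysis can jump when the evaluated unit changes slightly. We consider output orientation, constant returns to scale, and positive data. A model is called stable if its targets form a convex set that varies upper semicontinuously with the unit. For every data set and every value of the least distance, we determine the supremum of the worst-case scores of stable models on the weakly efficient frontier, for a class of objective functions that contains the four standard nonlinear ones. Explicit continuous rules approach this value. With $s$ outputs and the worst data set, the best of $k\le s$ stable models can guarantee exactly $\lceil s/k\rceil$ times the least distance. On the strongly efficient frontier, no data-independent factor exists even for three outputs. When $s$ is part of the input, it is undecidable whether the factor $10s^2$ is attainable there.

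## 1. Introduction

Data envelopment analysis (DEA) gives each decision-making unit (DMU) an efficiency score and a target. Least-distance DEA looks for the target that requires the smallest change. Building on Briec (1999), Sekitani & Zhao (2022, 2023) treated the maximum versions of the Russell measure (RM), BRWZ measure, slack-based measure (SBM), and geometric distance function (GDF) on the weakly efficient frontier. In the output orientation, all four are monotonic functions of one least distance. They share a closest target, which is found by solving one linear programming (LP) problem per output.

The axiomatic study of such models has concentrated on the score (Ando et al., 2012; Aparicio & Pastor, 2014; Hori & Sekitani, 2026). However, it is the target that a DMU is asked to implement. Russell (1990) required scores to be continuous because data contain errors, and the same reason applies to targets. Closest targets fail this requirement. Conventional models, which solve one convex program, vary regularly with the DMU, but their targets may be distant. This study asks how close the targets of such a stable model can be.

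For output orientation, constant returns to scale, positive data, and $s$ outputs, the answers are as follows.

1. On the weakly efficient frontier, a minimax formula gives the optimal worst-case score of stable models for each data set and each value of the least distance (Theorem 3.1). It is approached by a continuous rule that solves $s+1$ LP problems and two convex programs (Theorem 3.2). For RM and BRWZ there is one exceptional range, in which always raising the same output is optimal. If the worst case is also taken over inputs, weak monotonicity causes no further loss (Theorem 4.3).
2. The best of $k\le s$ stable models can guarantee $\lceil s/k\rceil$ times the least distance, and no smaller factor holds for all data (Theorem 4.2). Thus the radial projection is worst-case optimal among single models. Moreover, fewer than $s$ stable models cannot replace the $s$ LP problems of Sekitani & Zhao.
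3. On the strongly efficient frontier, the loss is unbounded for $s=3$. When $s$ is part of the input, whether a data set admits the factor $10s^2$ is undecidable (Corollary 5.2).

The closest mathematical work is on continuous near-best approximation. Kainen et al. (2000) derived topological obstructions, and Tsar'kov (2016) characterized the sets that admit continuous selections with arbitrarily small loss. The connection with contractibility used in Section 5 comes from this literature. The worst-case ratio between continuous and optimal solutions has also been studied for moving points (van der Hoog et al., 2018). To our knowledge, its exact value on each instance, a model approaching that value, and the undecidability result are new for DEA.

## 2. Issue of stability

Let $(x_j,y_j)\in\mathbb R^{m+s}_{++}$, $j=1,\dots,n$, be the data, where $s\ge2$. The production possibility set is

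$$P:=\Big\{(x,y)\ge0\ \Big|\ \sum_j\lambda_jx_j\le x,\ \sum_j\lambda_jy_j\ge y\ \text{ for some }\lambda\ge0\Big\}.$$

Its weakly and strongly efficient frontiers are $\partial^w(P)$ and $\partial^s(P)$. A strictly positive point of $P$ is called an *activity*. We write $\circ$ for the componentwise product, $e_r$ for the $r$th unit vector, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_J$ for the indicator vector of $J$.

An *improvement* of an activity $(x,y)$ is a vector $\delta\ge0$ whose *target* $(x,y+\delta\circ y)$ lies in $\partial^w(P)$. It is evaluated by

$$g(\delta):=G(\theta(\delta)),\qquad \theta_r(\delta):=\frac1{1+\delta_r}. \tag{1}$$

Throughout, $G:[0,1]^s\to[0,1]$ is continuous, concave, and nondecreasing, and $G(\theta)=1$ if and only if $\theta=\mathbf 1$. The arithmetic mean gives the output-oriented objective function $g^R$ of RM and BRWZ. The geometric mean gives $g^G$ of GDF. The harmonic mean gives $g^S(\delta)=1/(1+\|\delta\|_1/s)$ of SBM.

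Let

$$\delta_r^*:=\max\{\delta\mid(x,y+\delta y_re_r)\in P\},\qquad D(x,y):=\min_r\delta^*_r. \tag{2}$$

Then $D(x,y)$ is the least $L_1$ norm of an improvement (Briec, 1999). For $g^R$, $g^S$, and $g^G$, the maximum of $g$ over all improvements is $g(D(x,y)e_1)$ (Sekitani & Zhao, 2022).

Table 1 shows that the closest target is unstable. DMUs $A$ and $B$ are the efficient units in the example of Sekitani & Zhao (2022). Although $E$ and $F$ are almost identical, they are told to double different outputs.

Table 1: A jump of the closest target

| DMU | $x_1$ | $y_1$ | $y_2$ | $y_3$ | $D$ | closest target |
|---|---|---|---|---|---|---|
| $A$ | 1 | 10 | 6 | 80 | 0 | itself |
| $B$ | 1 | 8 | 12 | 12 | 0 | itself |
| $E$ | 1 | 5 | 5.9 | 8 | 1 | $(10,\,5.9,\,8)$ |
| $F$ | 1 | 4.9 | 6 | 8 | 1 | $(4.9,\,12,\,8)$ |

**Definition 2.1.** A *stable model* $\Delta$ assigns to each activity a nonempty convex set $\Delta(x,y)$ of improvements, and its graph is closed over the set of activities.

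The model may be tailored to the data in any way. Improvements are locally bounded, so a stable model is upper semicontinuous. The single-valued stable models are exactly the continuous rules.

We use Berge's maximum theorem, Kakutani's fixed point theorem, and the bilinear minimax theorem. We also use Hoffman's (1952) theorem in the following form: for a fixed matrix $A$, the set $\{z\mid Az\le b\}$ is continuous in $b$, in the Hausdorff distance, as long as it is nonempty.

By Berge's theorem, a model is stable whenever it selects its improvements by maximizing a jointly continuous function, concave in the decision variables, over a compact convex set that varies continuously with $(x,y)$. This covers the conventional output-oriented RM, BRWZ, SBM, and GDF models.

Another example is the rule $\beta_J\mathbf 1_J$ for a nonempty set $J$ of outputs, where

$$\beta_J:=\max\{\beta\mid(x,y+\beta\mathbf 1_J\circ y)\in P\}. \tag{3}$$

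Indeed, $P$ is cut out of the orthant by finitely many inequalities $u\cdot y\le v\cdot x$ with $u,v\ge0$. Hence $\beta_J$ is the minimum of the continuous functions $(v\cdot x-u\cdot y)/(u\cdot(\mathbf 1_J\circ y))$ over those inequalities whose $u$ does not vanish on $J$. Taking all outputs gives the radial rule, and taking $J=\{r\}$ gives the fixed-output rule $\delta_r^*e_r$.

For $x>0$ and $t\ge0$, define

$$Y:=\{y\mid(x,y)\in P\},\qquad Y_t:=\{y\ge0\mid y+ty_re_r\in Y,\ r=1,\dots,s\}. \tag{4}$$

The dependence on $x$ is suppressed. Both sets are polytopes that are down-closed in $\mathbb R^s_+$ and contain a positive vector. Let $R(p):=\max_{z\in Y}p\cdot z$ be the revenue function of $Y$, and let

$$\rho(y):=\inf\{\mu>0\mid y/\mu\in Y\}=\max\{u\cdot y\mid u\ge0,\ R(u)\le1\}$$

be its gauge. Define $R_t$ and $\rho_t$ in the same way for $Y_t$, so that $\rho_t(y)=\max_r\rho(y+ty_re_r)$. Because $P$ is a cone, an activity lies in $\partial^w(P)$ if and only if $\rho(y)=1$.

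**Lemma 2.2.** *For any activity and any $t\ge0$, $D(x,y)$ is greater than, equal to, or less than $t$ according as $\rho_t(y)$ is less than, equal to, or greater than $1$. The functions $\rho_t$, $R_t$, and $D$ are jointly continuous in their arguments, $x$, $t$, and the data.*

*Proof.* By definition, $D\ge t$ is equivalent to $\rho_t(y)\le1$. If $\rho_t(y)<1$, then $t$ can be increased, so $D>t$.

If $\rho_t(y)=1$, there are $r$ and $u\ge0$ with $R(u)\le1$ and $u\cdot y+tu_ry_r=1$. Choose $k$ maximizing $u_ky_k$, which is then positive. We have $u\cdot y+t'u_ky_k>1$ for every $t'>t$. Hence $\delta_k^*\le t$ and $D=t$.

Multiplying each datum and each component of $x$ by a factor in $[1/a,a]$ turns $Y_t$ into a set between $a^{-3}Y_t$ and $a^3Y_t$. Moreover, $\frac{1+t}{1+t'}Y_t\subseteq Y_{t'}\subseteq Y_t$ for $t'\ge t$. Thus $\rho_t$ and $R_t$ are continuous. The sets $\{D>t\}$ and $\{D<t\}$ are therefore open, so $D$ is continuous. ∎

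## 3. Generalized output-oriented stable DEA model

For each of the four measures, all activities with the same least distance $t$ have the same maximum efficiency score. The score that a stable model guarantees to these activities is

$$W(\Delta;x,t):=\inf\{g(\delta)\mid (x,y)\text{ is an activity},\ D(x,y)=t,\ \delta\in\Delta(x,y)\}.$$

Define

$$\Gamma(x,t):=\inf_{z\in Y,\ z>0}\ \max\{G(\theta)\mid\theta\in[0,1]^s,\ \theta\circ z\in Y_t\}. \tag{5}$$

The inner problem reverses the direction of projection. It starts from a target $z$ and seeks the most similar point of $Y_t$ below it. Unlike the least-distance problem, it is a convex program. Since $z/(1+t)\in Y_t$, concavity gives

$$\Gamma(x,t)\ge\frac1{1+t}. \tag{6}$$

Finally, let $g_\infty:=\max_rG(\mathbf 1-e_r)$. This equals $0$ for SBM and GDF, and $1-1/s$ for RM and BRWZ.

Theorem 3.1 shows that these two quantities determine what stable models can achieve.

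**Theorem 3.1.** *For any positive data, any objective function (1), any $x>0$, and any $t>0$,*

$$\sup_{\Delta\text{ stable}}W(\Delta;x,t)=\max\{\Gamma(x,t),\,g_\infty\}. \tag{7}$$

The value $\Gamma$ is approached by one rule for all $x$, all $t$, and all data, and the rule does not need to compute $\Gamma$. Fix a continuous tolerance $\varepsilon:(0,\infty)\to(0,1]$ with $\varepsilon(t)\to0$ as $t\to0$. For an activity $(x,y)$, proceed as follows.

**Step 1.** Compute $\delta_1^*,\dots,\delta_s^*$ and $t=D(x,y)$. If $t=0$, return $\hat\delta=0$. Otherwise, set $\eta=\varepsilon(t)/(s+1)$.

**Step 2.** Find the price vector $p$ that solves

$$\min\{R_t(p)+\eta\|p\circ y\|_2^2\mid p\ge0,\ p\cdot y=1\}. \tag{8}$$

**Step 3.** Find the vector $\theta$ that solves

$$\max\{G(\theta)-\eta\|\theta\|_2^2\mid\theta\in[0,1]^s,\ R(\theta\circ p)\le1\}. \tag{9}$$

**Step 4.** Set $d_r=\min\{1/\theta_r-1,\ \delta^*_r\}$, where $1/0=\infty$. Return $\hat\delta=\mu d$, where $\mu$ is the largest number with $y+\mu d\circ y\in Y$.

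Steps 1 and 4 solve $s+1$ LP problems. For $p\ge0$, LP duality gives

$$R(p)=\min\{v\cdot x\mid v\ge0,\ v\cdot x_j\ge p\cdot y_j\ \text{for all }j\},$$

$$R_t(p)=\min\Big\{\sum_rR(p^r)\ \Big|\ p^r\ge0,\ \sum_r(p^r+tp^r_re_r)\ge p\Big\}.$$

Hence (8) and (9) are convex programs with polynomially many linear constraints. The quadratic terms make the optimal $p$ and $\theta$ unique.

**Theorem 3.2.** *The vector $\hat\delta$ is an improvement and has the following properties.*

(i) *If $t=D(x,y)>0$, then $g(\hat\delta)\ge\Gamma(x,t)-\varepsilon(t)$.*

(ii) *It is units invariant and jointly continuous in the activity and the data.*

(iii) *Let $g$ be $g^R$, $g^S$, or $g^G$, and let $t=D(x,y)>0$. If $y$ lies in the relative interior of a facet of $Y_t$, then $g(\hat\delta)$ tends to the maximum efficiency score $g(te_1)$ as $\varepsilon(t)\to0$.*

Thus the rule loses nothing in the limit, except possibly on the lower-dimensional faces of $Y_t$.

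*Proof.* Let $t>0$, since otherwise $\hat\delta=0$ is an improvement by Lemma 2.2.

(i) Since $\rho_t(y)=1$, some feasible point of (8) has $R_t=1$. All feasible points satisfy $\|p\circ y\|_2\le1$. Therefore, the optimal $p$ satisfies

$$1\le R_t(p)\le1+\eta. \tag{10}$$

The set $\Theta:=\{\theta\in[0,1]^s\mid G(\theta)\ge\Gamma(x,t)\}$ is nonempty, compact, and convex. By (5), for every positive $z\in Y$ some $\theta\in\Theta$ satisfies $\theta\circ z\in Y_t$. Hence

$$\min_{\theta\in\Theta}\sum_rp_r\theta_rz_r\le R_t(p).$$

By continuity, this holds for all $z\in Y$. The sum is bilinear in $(\theta,z)$, so the minimax theorem yields a single $\theta^0\in\Theta$ with

$$R(\theta^0\circ p)\le R_t(p)\le1+\eta.$$

Thus $\theta^0/(1+\eta)$ is feasible in (9). By concavity and $G(0)\ge0$, its $G$-value is at least $\Gamma/(1+\eta)\ge\Gamma-\eta$. The solution of (9) consequently satisfies

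$$G(\theta)\ge\Gamma-(s+1)\eta=\Gamma-\varepsilon(t).$$

We next show that $\rho(y+d\circ y)\ge1$. If $d_r=\delta_r^*$ for some $r$, this follows from $\rho(y+\delta^*_ry_re_r)=1$ and the monotonicity of $\rho$. Otherwise, $1+d_r=1/\theta_r$ for all $r$. Then $(\theta\circ p)\cdot(y+d\circ y)=1$ while $R(\theta\circ p)\le1$, which gives the claim.

The convex function $\mu\mapsto\rho(y+\mu d\circ y)$ is below $1$ at $\mu=0$ and at least $1$ at $\mu=1$. It therefore equals $1$ at exactly one $\mu\ge0$, which lies in $(0,1]$ and is the number found in Step 4. Hence $\hat\delta$ is an improvement. Since $\hat\delta\le d$, we have $\theta(\hat\delta)\ge\theta$, and (i) follows.

(ii) The quantities $t$, $p\circ y$, $\theta$, $d$, and $\mu$ do not depend on the units of measurement.

Consider continuity where $t>0$. In the variable $p\circ y$, problem (8) has a fixed compact feasible set. The feasible set of (9) has a closed graph. It is also lower semicontinuous, because $\theta'/\max\{1,R(\theta'\circ p)\}$ is feasible for any $\theta'\in[0,1]^s$. By Lemma 2.2, Berge's theorem, and uniqueness, $p$ and $\theta$ are continuous.

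Each of $\delta_r^*$ and $\mu$ is the unique point at which a continuously varying convex function, starting below $1$, crosses $1$. Thus $\delta_r^*$, $d$, $\mu$, and $\hat\delta$ are continuous.

As $t\to0$, (i) and (6) give $g(\hat\delta)\to1$. Since $G$ is continuous on a compact set and equals $1$ only at $\mathbf 1$, we obtain $\hat\delta\to0$.

(iii) Choose $r$ and $u\ge0$ with $R(u)=1=u\cdot(y+ty_re_r)$. The vector $p^0:=u+tu_re_r$ satisfies $p^0\cdot y=1=R_t(p^0)$. It is the only such vector, because $y$ is in the relative interior of a facet. By (10), $p\to p^0$ as $\eta\to0$.

For $\theta'=\theta(te_r)$, we then have $R(\theta'\circ p)\to R(u)=1$. Comparing the solution of (9) with $\theta'/\max\{1,R(\theta'\circ p)\}$ gives $\liminf g(\hat\delta)\ge g(te_r)=g(te_1)$. No improvement has a larger score. ∎

The converse rests on the following lemma. It says that a stable model cannot avoid any part of the frontier, however inconvenient that part is.

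**Lemma 3.3.** *Fix $x>0$ and $t>0$. Suppose that a stable model satisfies $\Delta(x,y)\subseteq[0,M]^s$ whenever $D(x,y)=t$. Then, for every $z>0$ with $\rho(z)=1$, the point $(x,z)$ is a target assigned by $\Delta$ to some activity with $D(x,y)=t$.*

*Proof.* For $\delta\in[0,M]^s$, set

$$y(\delta):=\frac{\theta(\delta)\circ z}{\rho_t(\theta(\delta)\circ z)}.$$

This vector is positive and continuous in $\delta$, and $D(x,y(\delta))=t$ by Lemma 2.2. By Kakutani's theorem, some $\delta$ satisfies $\delta\in\Delta(x,y(\delta))$. The corresponding target output is $z/\rho_t(\theta(\delta)\circ z)$. Both this vector and $z$ have gauge $1$, so they coincide. ∎

*Proof of Theorem 3.1.* The fixed-output rule $\delta^*_re_r$ guarantees $G(\mathbf 1-e_r)$. Together with Theorem 3.2, this proves "$\ge$" in (7).

Conversely, let $W:=W(\Delta;x,t)>g_\infty$. We have $g(\delta)\le g(\delta_re_r)$, and the right-hand side tends to $G(\mathbf 1-e_r)<W$ as $\delta_r\to\infty$. Hence the improvements assigned at distance $t$ are bounded, and Lemma 3.3 applies.

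For every $z>0$ with $\rho(z)=1$, we thus obtain $\delta$ with $\theta(\delta)\circ z\in Y_t$ and $g(\delta)\ge W$. So the inner maximum in (5) is at least $W$ for these $z$. It does not decrease when $z$ is scaled down. Therefore $\Gamma(x,t)\ge W$. ∎

**Remark 3.4.** For a fixed $x$ and fixed data, these proofs use only that $Y$ is a down-closed polytope containing a positive vector, with frontier $\{\rho=1\}$. They therefore apply to any such output set, including those obtained under variable returns to scale or from extended facets.

## 4. Properties of the projection point

A model *has factor* $\kappa$ if $\|\delta\|_1\le\kappa D(x,y)$ for all activities and all $\delta\in\Delta(x,y)$. Let $\Gamma^S$ denote (5) for SBM.

**Corollary 4.1.** *For given positive data, the infimum of the factors of stable models is*

$$\kappa^*=\sup_{x>0,\ t>0}\ \frac st\Big(\frac1{\Gamma^S(x,t)}-1\Big)\le s. \tag{11}$$

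*For rational data, $\kappa^*$ is a computable algebraic number.*

*Proof.* A model with factor $\kappa$ has $W\ge1/(1+\kappa t/s)$. Since $g_\infty=0$, Theorem 3.1 gives $\kappa\ge\kappa^*$. The bound $\kappa^*\le s$ follows from (6).

For $0<a\le1$, apply Theorem 3.2 with $\varepsilon(t)=at/(2s(1+t)^2)$. By (6), $\varepsilon(t)\le\Gamma^S/2$. Hence

$$\|\hat\delta\|_1\le s\Big(\frac1{\Gamma^S}-1\Big)+2s(1+t)^2\varepsilon(t)\le(\kappa^*+a)t.$$

Finally, $\Gamma^S$ is semialgebraic, so quantifier elimination computes (11). ∎

The gain over the radial rule can be the entire factor $s$. Let $Y$ be the single extended facet $\{y\ge0\mid\sum_ry_r\le1\}$, as in Remark 3.4. For a positive frontier point $z$, choose $a>0$ with $\sum_r(z_r-a)^+=ta$, and set $y_r=\min\{z_r,a\}$. Then $y\in Y_t$ and $\sum_r(z_r/y_r-1)=t$. Continuous rules therefore have factors arbitrarily close to $1$ on this set. In contrast, the radial improvement has norm close to $st$ near $e_1/(1+t)$.

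The method of Sekitani & Zhao runs $s$ stable models and selects the best answer. More generally, for $k$ stable models, define

$$W(\Delta_1,\dots,\Delta_k;x,t):=\inf\Big\{\max_ig(\delta^i)\ \Big|\ D(x,y)=t,\ \delta^i\in\Delta_i(x,y)\Big\}.$$

Theorem 4.2 determines the worst-case trade-off between the number of models and the closeness of the target. Its proof is a variant of the Knaster–Kuratowski–Mazurkiewicz argument.

**Theorem 4.2.** *Let $G$ be symmetric, $1\le k\le s$, $t>0$, and $\ell=\lceil s/k\rceil$. Put $\gamma_k:=g(t(e_1+\dots+e_\ell))$.*

(i) *For any positive data, there are $k$ continuous rules, each given by one LP problem, with $W\ge\gamma_k$ for all $x$ and $t$.*

(ii) *For the data consisting of the single DMU $(1,\mathbf 1)$, any $k$ stable models satisfy $W\le\max\{\gamma_k,g_\infty\}$ at $x=1$.*

*In particular, the smallest factor that the best of $k$ stable models can guarantee for all data is $\lceil s/k\rceil$.*

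*Proof.* (i) Partition the outputs into $k$ nonempty groups of size at most $\ell$, and use (3) for each group. A group $J$ containing an index with $\delta^*_r=t$ has $\beta_J\le t$.

(ii) Suppose that $W>g_\infty$, and choose $M>t$ with $g(Me_1)<W$. For $w$ in the unit simplex of $\mathbb R^s$, define

$$a_r(w):=M-(M-t)\frac{w_r}{\max_qw_q},\qquad y_r(w):=\frac1{1+a_r(w)}.$$

Here $Y=[0,1]^s$, so $D(1,y(w))=t$. The improvements of $(1,y(w))$ are the vectors $0\le\delta\le a(w)$ with $\delta_r=a_r(w)$ for some $r$.

For $\delta^1,\dots,\delta^k\in[0,M]^s$, set

$$L_r:=\max_i\min\{\delta^i_r-a_r(w),\ g(\delta^i)-W\}.$$

Apply Kakutani's theorem to

$$(w,\delta^1,\dots,\delta^k)\mapsto\Big(\arg\min_{w'}\sum_rw'_rL_r\Big)\times\prod_i\Delta_i(1,y(w)),$$

where $w'$ ranges over the simplex. At a fixed point, all $L_r\le0$.

By the definition of $W$, some $i$ has $g(\delta^i)\ge W$. Choose $r$ with $\delta^i_r=a_r(w)$, so that $L_r=0$. The choice of $M$ forces $a_r(w)<M$, that is, $w_r>0$. Hence $L_r$ is the smallest of $L_1,\dots,L_s$, and all of them are zero.

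Consequently, every output $q$ has a candidate $i$ with $\delta^i_q=a_q(w)\ge t$ and $g(\delta^i)\ge W$. One candidate serves at least $\ell$ outputs, so $W\le\gamma_k$.

The last assertion is the case $g=g^S$. ∎

The score $g(\hat\delta)$ of Section 3 is not claimed to be monotonic. Theorem 4.3 shows that monotonicity can be added without lowering the guarantee taken over all inputs. Its construction involves a global maximization, so we make no claim about its running time.

**Theorem 4.3.** *Let $g$ be $g^R$, $g^S$, or $g^G$, and let $0<\varepsilon_0\le1$. There is a units invariant stable model for which $g$ takes a single value $f(x,y)$ on each $\Delta(x,y)$. The function $f$ is continuous and weakly monotonic, and*

$$f(x,y)\ge\inf_{x'>0}\Gamma(x',D(x,y))-\varepsilon_0.$$

The fixed-output rules also have weakly monotonic scores. Hence $\sup_\Delta\inf_xW(\Delta;x,t)$ is unchanged if weak monotonicity is required.

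*Proof.* Let $\phi(a)$ be $a/(1+a)$, $a$, or $\log(1+a)$, respectively, and use the coordinates $\xi_r=\phi(\delta_r)$. Then $g$ is a continuous, strictly decreasing function of $\|\xi\|_1$.

Let $\Xi(x,y)$ be the image of $\{\delta\ge0\mid y+\delta\circ y\in Y\}$. It is compact and down-closed. It is convex because $\phi^{-1}$ is convex, and it varies continuously by Hoffman's theorem.

When $D>0$, the function $\xi\mapsto\rho(y+\phi^{-1}(\xi)\circ y)$ is continuous, convex, and below $1$ at $0$. Hence the improvements correspond exactly to the points at which the gauge of $\Xi$ equals $1$.

Let $\xi^0(x,y)$ correspond to the rule $\hat\delta$ with $\varepsilon(t)=\varepsilon_0\min\{t,1\}$. Define

$$c(x,y):=\max\{\|\xi^0(x',y')\|_1\mid(x',y')\in P,\ x'\le x,\ y'\ge y\},\qquad b(x,y):=\max_{\xi\in\Xi(x,y)}\|\xi\|_1.$$

The points $(x',y')$ form a polytope of activities, because the data are positive. By the theorems of Hoffman and Berge, $c$ and $b$ are continuous. For these points, $\Xi(x',y')\subseteq\Xi(x,y)$ and $D(x',y')\le D(x,y)$. Therefore $\|\xi^0\|_1\le c\le b$, and $c=0$ exactly when $D=0$.

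We assign improvements with $\|\xi\|_1=c$ in three cases.

- If $D=0$, assign $\{0\}$.
- If $D>0$ and $c=b$, assign all feasible $\delta$ that maximize $\sum_r\phi(\delta_r)$. They form a convex set of improvements.
- If $D>0$ and $c<b$, let $\xi^1$ be the unique maximizer of $\|\xi\|_1-\frac{b-c}{2b^2}\|\xi\|_2^2$ over $\Xi$. It is continuous, and $\|\xi^1\|_1\ge(b+c)/2>c$. The gauge of $\Xi$ is below $1$ at $c\xi^1/\|\xi^1\|_1$ and at least $1$ at $c\xi^0/\|\xi^0\|_1$. By convexity, the segment between these points contains exactly one improvement. Assign it.

Limits of improvements are improvements. The third case holds on an open set, where uniqueness therefore implies continuity. At an activity in either of the first two cases, any limit of assigned improvements has $\|\xi\|_1=c$ and is thus assigned. Hence the model is stable, and it is units invariant by construction.

The function $c$ cannot increase when inputs decrease and outputs increase, so $f$ is weakly monotonic. Finally, $f(x,y)=g(\hat\delta(x',y'))$ for an activity with $D(x',y')\le D(x,y)$. Since $\Gamma$ is nonincreasing in $t$, Theorem 3.2(i) gives the bound. ∎

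## 5. Projection onto the strongly efficient frontier

In this section, $m=1$. Let $D^s(x,y)$ be the least $\|\delta\|_1$ over the improvements whose targets lie in $\partial^s(P)$. A stable model *has strong factor* $\kappa$ if all its targets lie in $\partial^s(P)$ and all its improvements satisfy $\|\delta\|_1\le\kappa D^s(x,y)$. We show that neither the bound nor the computability in Corollary 4.1 carries over.

Let $K$ be a simplicial complex with vertex set $\{1,\dots,N\}$, other than the full simplex. We regard the empty set as a face. Define

$$S:=\{u\in\mathbb R^N_+\mid\|u\|_1=1\},\qquad |K|:=\{u\in S\mid\operatorname{supp}u\in K\}.$$

For a nonface $\sigma$, put $b_\sigma:=\mathbf 1_\sigma/|\sigma|$. Given $0<\alpha\le1/4$, consider DMUs with input $1$ and the following $s=N+1$ outputs:

$$(\mathbf 1+e_i,\ \alpha)\quad(i=1,\dots,N),\qquad(\mathbf 1+b_\sigma,\ \alpha+1)\quad(\sigma\notin K). \tag{12}$$

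**Theorem 5.1.** *For the data (12), the following statements hold.*

(i) *If $|K|$ is contractible, some continuous rule has strong factor $10N^2$.*

(ii) *If $|K|$ is not contractible, no stable model has a strong factor below $1/(N\alpha)$.*

*Proof.* By constant returns to scale, it suffices to treat $x=1$. For $u\in\mathbb R^N_+$, let

$$H(u):=\max\Big\{\sum_{\sigma\notin K}\lambda_\sigma\ \Big|\ \sum_{\sigma\notin K}\lambda_\sigma b_\sigma\le u,\ \lambda\ge0\Big\},\qquad\tau(u):=\max_{\sigma\notin K}\min_{i\in\sigma}u_i.$$

The vectors $(\mathbf 1+u,\alpha+H(u))$ with $u\in S$ belong to $Y$, are pairwise incomparable, and dominate all of $Y$. They are therefore exactly the strongly efficient output vectors.

The function $H$ is concave, piecewise linear, nondecreasing, and positively homogeneous. For $a\ge0$, the inequality $\tau(u)\le a$ holds if and only if $\{i\mid u_i>a\}\in K$. Furthermore,

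$$\tau(u)\le H(u)\le N^2\tau(u),\qquad H(u+d)\le H(u)+N\|d\|_1\quad(d\ge0). \tag{13}$$

For the first inequality, use a single nonface attaining $\tau(u)$. For the second, note that every nonface meets $\{i\mid u_i\le\tau(u)\}$. Summing the constraints over this set gives $\sum_\sigma\lambda_\sigma/N\le N\tau(u)$. For the third, write $H(u)=\min\{\pi\cdot u\mid\pi\ge0,\ \pi\cdot b_\sigma\ge1\ (\sigma\notin K)\}$. Truncating the components of $\pi$ at $N$ preserves feasibility.

(i) Write the outputs of an activity as $(\mathbf 1+v,h)$, and put $w=v^+$ and $\beta=1-\|w\|_1\in[0,1]$. The strongly efficient targets of this activity correspond to the nonempty polytope

$$Q:=\{u\in S\mid u\ge w,\ \alpha+H(u)\ge h\}.$$

Set

$$A:=\Big(\frac{\alpha+H(w)}h-1\Big)^+,\qquad B:=\sum_i\frac{w_i-v_i}{1+v_i}.$$

We have $1/2\le1/(1+v_i)\le1+B$. Hence, for every $u\in Q$, the first $N$ components of the improvement have a sum between $B+\beta/2$ and $2B+\beta$. The last component is at least $A$. Therefore

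$$D^s\ge A+B+\beta/2. \tag{14}$$

A contraction of $|K|$ gives a continuous map $\psi$ from $\{w'\ge0\mid\operatorname{supp}w'\in K\}$ to $|K|$ such that $\psi(w')=w'/\|w'\|_1$ whenever $\|w'\|_1\ge\alpha$. To obtain it, run the contraction on $w'/\|w'\|_1$ as $\|w'\|_1$ decreases from $\alpha$ to $0$. Put

$$w':=(w-\tau(w)\mathbf 1)^+,\qquad u^0:=w+\beta\psi(w')\in S.$$

We claim that

$$\alpha+H(u^0)\le(1+4N^2\beta)(\alpha+H(w)). \tag{15}$$

There are three cases.

- Suppose that $\beta\ge1/2$. Outside the face $\operatorname{supp}\psi(w')$, we have $u^0_i=w_i\le\tau(w)+\alpha$, whether or not $\|w'\|_1\ge\alpha$. Thus $\tau(u^0)\le\tau(w)+\alpha$, and (13) gives $H(u^0)\le N^2(\alpha+H(w))$.
- Suppose that $\tau(w)\ge1/(4N)$. Then (13) gives $H(u^0)\le H(w)+N\beta\le(1+4N^2\beta)H(w)$.
- Otherwise, $\|w'\|_1\ge\|w\|_1-N\tau(w)>1/4\ge\alpha$. Thus $u^0\le(1+4\beta)w$, and $H(u^0)\le(1+4\beta)H(w)$.

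Each case implies (15).

Choose the target given by the Euclidean projection $u$ of $u^0$ onto $Q$. By the theorems of Hoffman and Berge, this rule is continuous.

If $u^0\in Q$, then (15) bounds the last component of the improvement by $(1+4N^2)A+4N^2\beta$. If $u^0\notin Q$, then $\alpha+H(u)=h$, since otherwise $u$ could move toward $u^0$ within $Q$. In that case the last component is zero. In both cases, (14) gives

$$\|\delta\|_1\le2B+(1+4N^2)(A+\beta)\le(2+8N^2)D^s\le10N^2D^s.$$

(ii) Suppose that a stable model has strong factor $\kappa<1/(N\alpha)$. Let $C:=\{\lambda a\mid a\in|K|,\ 0\le\lambda\le1\}$.

For $w=\lambda a\in C$, the activity with outputs $(\mathbf 1+w,\alpha)$ has $D^s\le1$, as the target $(\mathbf 1+a,\alpha)$ shows. Let $U(w)\subseteq S$ be the set of vectors $u$ representing its assigned targets. The correspondence $U$ has a closed graph and nonempty convex values. Every $u\in U(w)$ satisfies $u\ge w$ and $H(u)/\alpha\le\kappa$. In particular, $\tau(u)\le\kappa\alpha<1/N$.

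We use Cellina's (1969) approximation theorem. It states that an upper semicontinuous correspondence from a compact metric space into a compact convex subset of $\mathbb R^N$, with nonempty convex values, admits for each $\zeta>0$ a continuous map into that subset whose graph lies within distance $\zeta$ of its own graph.

Let $q:C\to S$ be such a map for $U$, with distances measured in $L_1$. Since $\tau$ is $1$-Lipschitz, $\tau(q(w))\le\kappa\alpha+\zeta$ on $C$. For $a\in|K|$, any $u\in S$ with $u\ge w$ satisfies $\|u-a\|_1\le2\|w-a\|_1$. Hence $\|q(a)-a\|_1\le3\zeta$.

For small $\zeta$, both $q(C)$ and all the segments $[a,q(a)]$ with $a\in|K|$ therefore lie in $O:=\{u\in S\mid\tau(u)<1/N\}$. Move each $a$ along its segment to $q(a)$, and then along $q(\lambda a)$ to $q(0)$. This contracts $|K|$ within $O$.

Finally, normalizing $(u-\tau(u)\mathbf 1)^+$ to sum $1$ retracts $O$ onto $|K|$. This vector is nonzero because $\max_iu_i\ge1/N$. Composing the contraction with the retraction shows that $|K|$ is contractible. ∎

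**Corollary 5.2.** (i) *For every $\kappa$, there are positive data with three DMUs, one input, and three outputs for which no stable model has strong factor $\kappa$.*

(ii) *Let $\kappa(s)\ge10s^2$ be any computable integer-valued function. No algorithm decides, from positive rational data with one input and an arbitrary number $s$ of outputs, whether a stable model with strong factor $\kappa(s)$ exists. The same holds for continuous rules.*

*Proof.* For (i), let $K$ consist of two isolated vertices. The outputs in (12) are $(2,1,\alpha)$, $(1,2,\alpha)$, and $(3/2,3/2,1+\alpha)$. By Theorem 5.1(ii), every strong factor is at least $1/(2\alpha)$.

For (ii), take $\alpha=1/(2N\kappa(N+1))$. By Theorem 5.1, the required model exists if and only if $|K|$ is contractible, and it can then be taken to be a continuous rule. Contractibility of finite simplicial complexes is undecidable by a theorem of Novikov (see Tancer, 2016, Appendix). ∎
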